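# Simulating the Adversary Exactly in Distributionally Robust $Q$-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributionally robust reinforcement learning, the learner is evaluated under a worst-case transition law but can only simulate the nominal one. We show that the worst-case law of a Kullback–Leibler ball can be simulated *exactly*. Let $\delta$ be the radius and $p_\wedge$ the minimal support probability. An exact sampler exists if and only if $\delta<-\log(1-p_\wedge)$. Below any fixed fraction of this threshold, the optimal expected number of nominal samples per adversarial sample is $1+\Theta(\sqrt\delta/p_\wedge)$, independently of the number of states. With one more logarithmic factor, we construct an unbiased estimator of the robust Bellman operator that is a monotone contraction on every sample path. No unbiased estimator can retain the concavity of the worst-case expectation. As an application, we learn the robust $Q$-function model-free from $\tilde O(|S||A|(1-\gamma)^{-3}\epsilon^{-2}(1+\sqrt\delta/p_\wedge))$ expected samples.

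## 1 Introduction

Reinforcement learning (RL) policies are often trained in a simulator and used elsewhere. Distributionally robust (DR) RL guards against the mismatch by letting an adversary change each reward and transition law within Kullback–Leibler (KL) divergence $\delta$. The adversary's choice depends nonlinearly on the unknown nominal law, so the natural estimates of the DR Bellman operator are biased.

Liu et al. (2022) removed this bias by multi-level Monte Carlo (MLMC). S. Wang et al. (2023) then achieved finite variance together with a finite expected sample size. They also noted a remaining difference from classical $Q$-learning, whose update is bounded. Indeed, the classical update is the Bellman operator of a sampled transition, so it is bounded, monotone and contractive on every sample path. The MLMC update has none of these properties. Their sequel (S. Wang et al., 2024) recovers them by giving up unbiasedness. This raises the following question:

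*Can a nominal simulator produce exact draws from the adversary's law, and an unbiased DR Bellman estimator that is itself a monotone contraction? If so, at what cost?*

### 1.1 Our Contributions

Both objects exist exactly when $\delta<\delta_c:=-\log(1-p_\wedge)$. S. Wang et al. (2023) impose $1-e^{-\delta}\le p_\wedge/2$ for technical reasons. For our question, that condition is necessary up to the factor two.

Below a fixed fraction of $\delta_c$, our sampler uses $1+O(\sqrt\delta/p_\wedge)$ samples on average, and our monotone estimator uses $1+O(\sqrt\delta\,p_\wedge^{-1}\log p_\wedge^{-1})$ (Theorem 4.3). Every procedure of either kind needs at least $1+\sqrt\delta/(2p_\wedge)$, and concave unbiased estimators do not exist (Theorem 4.4). Theorem 4.5 applies the two constructions to learning the robust $Q$-function.

The construction writes the adversary's law as a mixture of order statistics and a remainder of mass $O(\sqrt\delta)$. We simulate the remainder with a multi-level estimator whose increments are all nonnegative.

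### 1.2 Related Work

The closest works simulate the adversary approximately. K. Wang et al. (2023) resample a nominal batch with exponential weights for KL balls. Jiao and Li (2026) resample with estimated thresholds for total variation balls. We know of no earlier exact sampler or lower bound for this task. Aichele et al. (2025) study risk estimators that are themselves coherent, and Theorem 4.4(c) shows that this is incompatible with unbiasedness here.

The best horizon dependence we know for a model-free KL method is that of the bound $\tilde O(|S||A|(1-\gamma)^{-4}\epsilon^{-2}p_\wedge^{-3})$ of S. Wang et al. (2024), which also assumes a small radius. For $\delta\lesssim p_\wedge$, the model-based method of Y. Wang et al. (2026) finds an $\epsilon$-optimal policy from $\tilde O(|S||A|(1-\gamma)^{-3}\epsilon^{-2}(1+\sqrt\delta/(1-\gamma)))$ samples.

Exact simulation of a function of an unknown law is the Bernoulli factory problem (Keane and O'Brien, 1994). From that literature we borrow averaging over subsamples to obtain nonnegative increments (Nacu and Peres, 2005; Łatuszyński et al., 2011) and higher-order bias correction (Holtz et al., 2011). Coupling and change of measure are standard lower-bound tools there. Our additional tasks are to handle an unknown support, to treat all value functions at once, and to find the optimal dependence on $\delta$ and $p_\wedge$.

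## 2 Distributionally Robust Simulation Paradigm

### 2.1 Distributionally Robust Formulation

For a probability vector $x$ on a finite set $Y$ and $u\in\mathbb R^Y$, write $x[u]=\sum_yx(y)u(y)$ and
$$\rho(x,u)=\min\{q[u]:D_{\rm KL}(q\|x)\le\delta\}.\tag{1}$$
Consider a finite MDP with reward laws $\nu_{s,a}$ on a finite subset of $[0,1]$, transition laws $p_{s,a}$, and discount $\gamma$. Put $H=(1-\gamma)^{-1}$ and $v(Q)(s)=\max_aQ(s,a)$. The DR Bellman operator
$$\mathcal T(Q)(s,a)=\rho(\nu_{s,a},\mathrm{id})+\gamma\rho(p_{s,a},v(Q))\tag{2}$$
is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*\in[0,H]^{S\times A}$ (Iyengar, 2005).

Let $\mathcal D(p)$ be the set of laws whose nonzero entries are all at least $p$. The nominal laws belong to $\mathcal D(p_\wedge)$, where $p_\wedge\le1/2$ is known. Their supports are unknown.

**Assumption 1.** $0<\delta\le(1-\eta)\delta_c$ for some $\eta\in(0,1)$.

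The assumption of S. Wang et al. (2023) implies this with $\eta=1/2$. Throughout, $c$ and $C$ denote positive constants that depend only on $\eta$.

### 2.2 The Worst-Case Law

Given $u$, order $Y$ by increasing $u$, breaking ties by a fixed rule. The *range* of $x$ is the order interval from its lowest atom to its highest atom. We call $x$ *$u$-regular* if these two atoms have mass at least $p':=(1-\eta/4)p_\wedge$.

**Lemma 2.1.** *Under Assumption 1 there is $c_0=c_0(\eta)\in(0,1/2]$ with the following property. If $x$ is $u$-regular and $u$ is not constant on its range, then (1) has a unique minimizer $x^u=w_xx$. Here $\log w_x$ is a decreasing affine function of $u$, $D_{\rm KL}(x^u\|x)=\delta$, and $c_0\le w_x\le4$ on the range of $x$.*

When $u$ is constant on the range, we set $w_x=1$ and $x^u=x$.

### 2.3 Samplers and Monotone Estimators

A *procedure* uses its own randomness and reads i.i.d. samples of an unknown $\mu\in\mathcal D(p_\wedge)$ until an almost surely finite stopping time $T$. Its *cost* is $\sup_\mu\mathbb E_\mu T$.

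**Definition 1.** An *adversary sampler* takes $u$ as input and returns a point of $Y$ whose law attains $\rho(\mu,u)$ in (1).

**Definition 2.** An *unbiased estimator* returns a function $\hat\rho:\mathbb R^Y\to\mathbb R$ with $\mathbb E_\mu\hat\rho(u)=\rho(\mu,u)$ for all $u$. It is a *monotone estimator* if, almost surely, $\hat\rho$ is nondecreasing, $\hat\rho(0)=0$, and $\hat\rho(u+a)=\hat\rho(u)+a$ for constants $a$.

A monotone estimator is $1$-Lipschitz in $\|\cdot\|_\infty$. Substituting monotone estimators into (2) therefore gives an unbiased operator $\widehat{\mathcal T}$ that is almost surely monotone, is a $\gamma$-contraction, and preserves $[0,H]^{S\times A}$.

## 3 Exact Simulation in Distributionally Robust RL

### 3.1 Splitting Off Order Statistics

Set $m=\lceil2/p_\wedge\rceil$, $K=12/\sqrt{c_0}$, and $\Lambda(z)=\min(1,K\sqrt{\delta z})$. Let $J\in\{1,\dots,m\}\cup\{\infty\}$ satisfy $\mathbb P(J\le j)=\Lambda(j)$ for $j\le m$. Define a polynomial and its integral by
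$$\phi(t)=\mathbb E\big[t^J+(1-t)^J;\,J\le m\big],\qquad\omega=\int_0^1\phi(t)\,dt.$$
For $y$ in the range of a $u$-regular $x$, let $[t_-,t_+]=[x(\prec y),x(\preceq y)]$ be its quantile interval, and put
$$\bar\phi_x(y)=\int_0^1\phi\big((1-z)t_-+zt_+\big)\,dz,\qquad\psi_x(y)=w_x(y)-1+\bar\phi_x(y).$$
Then
$$x^u=(1-\bar\phi_x)\,x+\psi_x\,x,\tag{3}$$
and the two terms have masses $1-\omega$ and $\omega$. Telescoping gives
$$1-\phi(t)=\mathbb P(J=\infty)+\sum_{k=2}^m\mathbb P(k\le J\le m)\big[t(1-t)^{k-1}+t^{k-1}(1-t)\big].\tag{4}$$
The second smallest of $k+1$ uniform variables has density $k(k+1)t(1-t)^{k-1}$. Hence the first term of (3) is a known mixture of order statistics of samples from $x$. In the same way, $\bar\phi_xx/\omega$ is a known mixture of minima and maxima of at most $m+1$ samples.

### 3.2 A Nonnegative Multi-level Estimator

Let $\mathcal A$ be one of two families of subsets of $Y$: the *singletons*, or the *tails*, meaning the initial and final segments in the order given by $u$. Define
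$$\mathcal D_{\mathcal A}(p)=\{x:x(B)\in\{0\}\cup[p,1]\text{ for all }B\in\mathcal A\},\qquad\|h\|_x=\max_{B\in\mathcal A,\ x(B)>0}\frac{|h(B)|}{x(B)}.$$
The norm is defined on those $h\in\mathbb C^Y$ with $h(Y)=0$ and $h(B)=0$ for every $x$-null $B\in\mathcal A$. For singletons, $\mathcal D_{\mathcal A}=\mathcal D$. For tails, $\mathcal D_{\mathcal A}(p')$ is the set of $u$-regular laws. The tail norm is at most the singleton norm.

Let $\Phi$ map laws on $Y$ into $[0,1]^I$, for some index set $I$. Given $\tau_0>0$ and a multiple $n_0$ of $4$, put
$$n_k=2^kn_0,\quad p_k=\tfrac58\big(\tfrac38\big)^k,\quad s_k=\sum_{j=0}^kp_j,\quad\tau_k=\tau_0\big(\tfrac38\big)^{k/3},\quad\mathcal G_k=\mathcal D_{\mathcal A}((1-3\tau_k)p_\wedge).$$
Let $\mathbf y$ be a sample of size $n_k$ with empirical law $x$. Write $\mathbf y^O$ for its odd-indexed half, and $x^O,x^E$ for the empirical laws of the odd and even halves. With $L_{-1}=0$ and $s_{-1}=0$, define
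$$L_k(\mathbf y)=\begin{cases}s_k\big[2\Phi(x)-\frac12\Phi(x^O)-\frac12\Phi(x^E)\big],&x\in\mathcal G_k,\\ L_{k-1}(\mathbf y^O)+p_k\Phi(x),&x\notin\mathcal G_k.\end{cases}$$
Let $D_k(x)$ be the average of $L_k(\mathbf y)-L_{k-1}(\mathbf y^O)$ over all orderings of the sample.

**Definition 3.** Draw $N$ with $\mathbb P(N=k)=p_k$, then draw $n_N$ samples with empirical law $x$. Set $\widehat\Phi=D_N(x)/p_N$.

The level has the geometric law with $g=5/8$ used by S. Wang et al. (2023). We apply Definition 3 to two maps.

* **Coin map** (tails; $u$ and $y$ fixed). Take $\Phi=(a_y,1-a_y)$. Here $a_y(x)=\psi_x(y)/(10\bar\phi_x(y))$ if $x$ is $u$-regular and $y$ lies in its range, and $a_y(x)=1/2$ otherwise.
* **Field map** (singletons; $I=\mathbb R^Y\times Y$). Take $\Phi_{u,y}(x)=x(y)\psi_x(y)/\omega$ if $x\in\mathcal D(p')$, read as $0$ when $x(y)=0$. For other $x$, take $\Phi_{u,y}(x)=x(y)$.

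**Algorithm 1 (Exact Adversary Simulation).** Choose one of the following branches.

1. With probability $\mathbb P(J=\infty)$, draw one sample and select it.
2. With probability $2\mathbb P(k\le J\le m)/(k(k+1))$, for $2\le k\le m$, draw $k+1$ samples. Select the second lowest or second highest according to a fair coin.
3. With the remaining probability $\omega$, simulate the remainder.
   * *Sampler.* Draw $y\sim\bar\phi_\mu\mu/\omega$ as in Section 3.1. Compute $\widehat\Phi$ for the coin map from fresh samples. Return $y$ with probability $\widehat\Phi_1$, and otherwise repeat this step.
   * *Estimator.* Compute $\widehat\Phi$ for the field map. Return $u\mapsto\sum_y\widehat\Phi_{u,y}u(y)$.

In branches 1 and 2, the sampler returns the selected point. The estimator returns the function that maps $u$ to its value at the point selected under $u$.

## 4 Algorithm Complexity

Proofs are in the appendices. The first proposition shows that the remainder in (3) is positive and smooth relative to its own size. Holomorphic extensions in $h$ are required to agree with the original function whenever $x+h\in\mathcal D_{\mathcal A}(p')$.

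**Proposition 4.1.** *Under Assumption 1, $\omega\le4K\sqrt\delta$. For $u$-regular $x$ and $y$ in its range,*
$$\bar\phi_x(y)\ge\omega/4,\qquad\tfrac{c_0}2\,\bar\phi_x(y)\le\psi_x(y)\le5\bar\phi_x(y).$$
*Moreover, $\psi_{x+h}(y)$ and $\bar\phi_{x+h}(y)$ extend holomorphically to a tail-norm ball $\|h\|_x<r$, with $r=r(\eta)\le1/2$. On this ball, $|\psi_{x+h}(y)|\le C\bar\phi_x(y)$ and $|\bar\phi_{x+h}(y)|\ge\bar\phi_x(y)/2$.*

**Proposition 4.2.** *Let $r,M$ depend only on $\eta$, and let $\kappa\in(0,1]$. Suppose that for all $x\in\mathcal D_{\mathcal A}(p')$ and $i\in I$:*

*(i) $\Phi_i(x+h)$ extends holomorphically to $\|h\|_x<r$, with modulus at most $M\Phi_i(x)$;*

*(ii) either $\Phi_i(x)\ge\kappa$, or $\Phi_i(x')=0$ for all $x'\ll x$.*

*Then one can choose $\tau_0$ and $n_0$ so that $\widehat\Phi\ge0$ always, and $\mathbb E_\mu\widehat\Phi=\Phi(\mu)$ for all $\mu\in\mathcal D(p_\wedge)$. The output is an affine combination of values of $\Phi$. The expected sample size is at most $Cp_\wedge^{-1}\log(2/\kappa)$ for tails, and $Cp_\wedge^{-1}\log(2/(\kappa p_\wedge))$ for singletons.*

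**Theorem 4.3.** *Under Assumption 1, Algorithm 1 gives an adversary sampler and a monotone estimator, with respective costs at most*
$$1+C\frac{\sqrt\delta}{p_\wedge}\qquad\text{and}\qquad1+C\frac{\sqrt\delta}{p_\wedge}\log\frac1{p_\wedge}.$$

**Theorem 4.4.** *(a) If $|Y|\ge2$ and $\delta\ge\delta_c$, there is no adversary sampler and no monotone estimator, even of infinite cost.*

*Now let $|Y|\ge3$, $p_\wedge\le1/4$ and $0<\delta<\delta_c$.*

*(b) Every adversary sampler and every monotone estimator has cost at least $1+\sqrt\delta/(2p_\wedge)$. A sampler that is allowed a total variation error of $\sqrt\delta/8$ still has cost at least $1+\sqrt\delta/(4p_\wedge)$.*

*(c) No unbiased estimator is almost surely concave in $u$.*

*Remark.* By Pinsker's inequality, returning the nominal sample has total variation error at most $\sqrt{\delta/2}$. Improving this trivial guarantee by a factor of six thus costs the same order as exact simulation.

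**Theorem 4.5.** *Under Assumption 1, let $\epsilon,\zeta\in(0,1]$. There is a model-free algorithm whose output satisfies $\|Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\zeta$, and whose expected sample complexity is*
$$\tilde O\left(\frac{|S||A|}{(1-\gamma)^3\epsilon^2}\Big(1+\frac{\sqrt\delta}{p_\wedge}\Big)\right).$$

*Remark.* Since $\sqrt\delta/p_\wedge\lesssim p_\wedge^{-1/2}$, this improves the bound of S. Wang et al. (2024) by a factor of order at least $(1-\gamma)^{-1}p_\wedge^{-5/2}$. For $\delta\le p_\wedge^2$ it is the non-robust minimax rate (Azar et al., 2013). Theorem 4.4 concerns a single call, so we do not claim that the last factor is necessary for learning.

## 5 Conclusion

The KL adversary can be simulated exactly as long as it is too weak to delete a transition. Away from that threshold, the optimal cost is $1+\Theta(\sqrt\delta/p_\wedge)$. In the same range, DR $Q$-learning can have updates that are both unbiased and monotone. We leave open whether monotone estimators need the extra logarithm, and how the cost grows as $\delta\uparrow\delta_c$.

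# Appendices

## A Proofs of the Theorems

### A.1 Proof of Theorem 4.3

By (4), branches 1 and 2 contribute the measure $(1-\bar\phi_\mu)\mu$. Their contribution to the cost is at most
$$1+2\Lambda(m)\sum_{k=2}^m\frac1k\le1+2K\sqrt{\delta m}\,\log m\le1+C\sqrt\delta/p_\wedge.$$

*The sampler.* Perturbations with $\|h\|_x<1$ preserve the range. Hence Proposition 4.1 shows that $c_0/20\le a_y\le1/2$, and that the coin map satisfies Proposition 4.2 with $\kappa=c_0/20$. A round of branch 3 therefore costs at most $m+1+C/p_\wedge$ on average. It returns $y$ with probability $\mu(y)\psi_\mu(y)/(10\omega)$, and these probabilities sum to $1/10$.

So branch 3 has output law $\psi_\mu\mu/\omega$ and, by Wald's identity, expected cost at most $C/p_\wedge$. Now use (3) and $\omega\le4K\sqrt\delta$.

*The estimator.* In the singleton-norm ball of radius $r$ we have $|x(y)+h(y)|\le2x(y)$. Hence the field map satisfies Proposition 4.2 with $\kappa=c_0p'/8$. This gives the cost bound and, with (3), unbiasedness.

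It remains to prove monotonicity. Call a map $u\mapsto F^u\in\mathbb R^Y$ *conservative* if $F^{u+a}=F^u$ for constants $a$, and its potential $u\mapsto F^u[u]$ is Lipschitz with gradient $F^u$ almost everywhere. Conservative maps form a linear space, which contains:

* constant maps;
* $u\mapsto x^u$ for $x\in\mathcal D(p')$, by Danskin's theorem;
* $u\mapsto\big(\int_{x(\prec y)}^{x(\preceq y)}g(t)\,dt\big)_{y\in Y}$ for bounded $g$. Its potential is the integral of $g$ against the quantile function of $u$ under $x$, which is Lipschitz in $u$ and linear while the order is fixed.

The last class includes the selection of an order statistic of a sample, and also $u\mapsto\bar\phi_xx$. Each value of the field map is either $x$ or $(x^u-x+\bar\phi_xx)/\omega$, so it is conservative with mass one. The same then holds for $\widehat\Phi$.

Thus every branch returns the potential of a nonnegative conservative map of mass one. A Lipschitz function with almost everywhere nonnegative gradient is nondecreasing. The other two conditions of Definition 2 are immediate. ∎

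### A.2 Proof of Theorem 4.4

If $\mu'\ge a\mu$ with $a>0$, and $\xi\ge0$ is a function of the output, then comparing the probabilities of terminating runs gives
$$\mathbb E_{\mu'}\xi\ge\mathbb E_\mu[a^T\xi].\tag{5}$$

(a) Take $u=(0,1)$, $\mu=(0,1)$ and $\mu'=(1-p_\wedge,p_\wedge)$. Then $\rho(\mu,u)=1$, while $\rho(\mu',u)=0$ because $\delta\ge\delta_c$. Either kind of procedure gives a nonnegative unbiased estimate of $\rho(\cdot,u)$, contradicting (5).

(b) Take
$$\mu=(\tfrac12,\tfrac12,0),\qquad\mu'=(\tfrac12-p_\wedge,\tfrac12,p_\wedge),\qquad u=(0,1,-z).$$
Write $\mu^u(1)=\frac12+t$. Since KL divergence is at most $\chi^2$ divergence, $\delta\le4t^2$, so $t\ge\sqrt\delta/2$.

As $z\to\infty$, we have $u/z\to(0,0,-1)$. By uniqueness and compactness, $(\mu')^u$ converges to the minimizer for $(0,0,-1)$, which strictly lowers the mass of state 1. Fix $z$ so large that $(\mu')^u(1)\le\frac12-p_\wedge$.

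For a sampler, let $\xi$ be the indicator that the output is state 1. For a monotone estimator, let $\xi=\hat\rho(u')-\hat\rho(u)$ with $u'=(1,1,-z)$. In both cases $\xi\in[0,1]$ and $\mathbb E_\mu\xi=\frac12+t$. Also $\mathbb E_{\mu'}\xi\le(\mu')^u(1)$, where the second case uses $\rho(\mu',u')\le(\mu')^u[u']$.

Run the procedure under $\mu$ and $\mu'$ with the same internal randomness. Couple the samples so that each pair differs with probability $p_\wedge$, independently of the past. The outputs agree unless some pair read by the $\mu$-run differs. Therefore
$$p_\wedge+\frac{\sqrt\delta}2\le\mathbb E_\mu\xi-\mathbb E_{\mu'}\xi\le\sum_{j\ge1}p_\wedge\,\mathbb P_\mu(T\ge j)=p_\wedge\mathbb E_\mu T.$$
A total variation error of $\sqrt\delta/8$ lowers the left side by at most $\sqrt\delta/4$.

(c) Keep $\mu,\mu'$ and $t$. Put $u_z=(z,0,1)$ and, for $z>0$,
$$\xi_z=\big(2\hat\rho(u_0)-\hat\rho(u_z)-\hat\rho(u_{-z})\big)/z.$$
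If $\hat\rho$ is concave, then $\xi_z$ decreases to some $\xi\ge0$ as $z\downarrow0$, and is dominated by the integrable variable $\xi_1$. Since $\rho(\mu,u_z)=z/2-t|z|$, we get $\mathbb E_\mu\xi=2t>0$.

Under $\mu'$ the minimizer for $u_0$ is unique, so $\rho(\mu',\cdot)$ is differentiable at $u_0$ and $\mathbb E_{\mu'}\xi=0$. As $\mu'\ge\mu/2$, this contradicts (5). ∎

### A.3 Proof of Theorem 4.5

We use the recentering scheme of Sidford et al. (2018) and Wainwright (2019), with the total variance argument of Azar et al. (2013). Let $\iota=\log(2|S||A|H/(\epsilon\zeta))$, and let $C'$ be a large constant. Start from $\bar Q=0$ and run $\lceil\log_2(H/\epsilon)\rceil$ epochs of the following form.

1. For each $(s,a)$, let $\widetilde{\mathcal T}(s,a)$ be the average of $n=\lceil C'H^3\iota/\epsilon^2\rceil$ copies of $R+\gamma v(\bar Q)(s')$. Here $R\sim\nu_{s,a}^{\rm id}$ and $s'\sim p_{s,a}^{v(\bar Q)}$ come from the sampler.
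2. Set $Q_0=\bar Q$. For $\lceil2H\rceil$ steps, let $Q_{j+1}$ be $\widetilde{\mathcal T}$ plus the average of $\widehat{\mathcal T}(Q_j)-\widehat{\mathcal T}(\bar Q)$ over $\lceil C'H^2\iota\rceil$ fresh copies of $\widehat{\mathcal T}$. The last iterate is the new $\bar Q$.

Theorem 4.3 gives the sample complexity. It suffices to show that an epoch reduces an error bound $\|\bar Q-Q^*\|_\infty\le b$, with $\epsilon\le b\le H$, to $b/2$. By a union bound, the concentration inequalities below hold throughout the run with probability at least $1-\zeta$.

Let $V^*=v(Q^*)$, and let $\sigma(s,a)$ be its standard deviation under $p_{s,a}$. Put $\xi=\widetilde{\mathcal T}-\mathcal T(\bar Q)$. Since likelihood ratios are at most $4$, Bernstein's inequality gives
$$|\xi|\le C\sqrt{\iota/n}\,(\sigma+b+1)+CH\iota/n.\tag{6}$$
Let $Q^\xi$ be the fixed point of $\mathcal T+\xi$, and let $d=\|Q^\xi-Q^*\|_\infty$. Comparing minimizers and maximizers yields
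$$(I-\gamma P_-)^{-1}\xi\le Q^\xi-Q^*\le(I-\gamma P_+)^{-1}\xi.$$
Here $P_+$ is the transition matrix on $S\times A$ formed by the worst-case laws for $V^*$ and a greedy policy for $Q^\xi$. The matrix $P_-$ uses the worst-case laws for $v(Q^\xi)$ and a greedy policy for $Q^*$.

Let $P$ be either matrix, with laws $q_{s,a}$ and policy $\pi$, and set $U(s,a)=q_{s,a}[V^*]$. Then $V^*(s)\le Q^*(s,\pi(s))+2d\le U(s,\pi(s))+1+2d$. As $q_{s,a}\ge c_0p_{s,a}$, we have entrywise
$$c_0\sigma^2\le q[(V^*)^2]-U^2\le PU^2-U^2+2H(1+2d)\le(\gamma P-I)U^2+H(3+4d).$$
So $(I-\gamma P)^{-1}\sigma^2\le CH^2(1+d)$, and Jensen's inequality gives $(I-\gamma P)^{-1}\sigma\le C\sqrt{H^3(1+d)}$. With (6), this yields $d\le C(C')^{-1/2}(\epsilon+b+d)$. Thus $d\le b/8$ for large $C'$.

Every $\widehat{\mathcal T}$ is a contraction, so the terms averaged in step 2 are bounded by $\|Q_j-\bar Q\|_\infty$. While this is at most $3b$, Hoeffding's inequality gives
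$$\|Q_{j+1}-Q^\xi\|_\infty\le\gamma\|Q_j-Q^\xi\|_\infty+b/(8H).$$
By induction, $\|Q_j-Q^\xi\|_\infty\le\frac98\gamma^jb+\frac b8$, which also keeps $\|Q_j-\bar Q\|_\infty\le3b$. The final error is at most $\frac98e^{-2}b+\frac b8+d\le b/2$. ∎

## B Proofs of the Propositions

Let $f(w)=w\log w-w+1$. Then $x[f(w_x)]\le\delta$, and $f(w)\ge(w-1)^2/8$ on $(0,4]$. We need the following perturbation bound.

**Lemma B.1.** *Under Assumption 1, let $x$ be $u$-regular and $y$ in its range. Then $w_{x+h}(y)$ extends holomorphically to a tail-norm ball $\|h\|_x<c$, on which*
$$|w_{x+h}(y)-1|\le C\big(\sqrt\delta+|w_x(y)-1|\big).$$

### B.1 Proof of Proposition 4.1

For $t\in[0,1]$, write $\underline t=\min(t,1-t)$ and $\ell=\max(\underline t,1/m)$.

*Bounds on $\phi$.* Let $j=\lceil c_0/(4\ell)\rceil\le m$. Either $j=1$ or $j\ell\le c_0/2$. In both cases $t^j+(1-t)^j\ge1-c_0/2$. Hence
$$\phi(t)\ge(1-c_0/2)\Lambda(j)\ge(1-c_0/2)\min\big(1,6\sqrt{\delta/\ell}\big).\tag{7}$$
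For $z\in(0,1]$, let $\Gamma\ge1$ be geometric with mean $1/z$ and independent of $J$. Since $\Lambda$ is concave and nondecreasing,
$$\mathbb E[(1-z)^J;J\le m]=\mathbb P(J<\Gamma)\le\mathbb E\Lambda(\min(\Gamma,m))\le\Lambda(\min(1/z,m)).\tag{8}$$
Integrating (8) gives $\omega\le4K\sqrt\delta$. Also $\omega\le1$, so $\phi\ge\Lambda(1)\ge\max(\omega/4,\sqrt\delta)$.

If $t'\in\mathbb C$ and $|t'-t|\le\underline t/2$, then $|t'|$ and $|1-t'|$ are at most $1-\underline t/2$. By (7) and (8),
$$|\phi(t')|\le2\Lambda(2/\ell)\le C\phi(t).\tag{9}$$

*Bounds on $\psi$.* Let $t$ lie in the quantile interval of $y$. Since $w_x$ is monotone, $f(w_x)\ge f(w_x(y))$ on one of the tails $\{\succeq y\}$ and $\{\preceq y\}$. Each has mass at least $\ell$, so $|w_x(y)-1|\le3\sqrt{\delta/\ell}$. With Lemma 2.1 and (7), this gives
$$1-w_x(y)\le\min\big(1-c_0,3\sqrt{\delta/\ell}\big)\le(1-c_0/2)\phi(t),\qquad w_x(y)-1\le4\phi(t).$$
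Averaging over $t$ proves the two bounds on $\psi_x(y)$.

*Extensions.* The function $\bar\phi_{x+h}(y)$ is a polynomial in $h$. If $\|h\|_x\le1/2$, each endpoint $t_\pm$ moves by at most $\underline{t_\pm}/2$. By concavity of $t\mapsto\underline t$, each convex combination $t$ moves by at most $\underline t/2$. So (9) gives $|\bar\phi_{x+h}(y)|\le C\bar\phi_x(y)$.

Lemma B.1 then gives the bound on $\psi_{x+h}(y)$, because $\sqrt\delta+|w_x(y)-1|\le5\bar\phi_x(y)$. Finally, the Schwarz lemma on complex lines gives $|\bar\phi_{x+h}(y)-\bar\phi_x(y)|\le C\|h\|_x\bar\phi_x(y)$. Decreasing $r$ completes the proof. ∎

### B.2 Proof of Proposition 4.2

By induction, $L_k$ is a combination of values of $\Phi$ at laws $x'\ll x$, with coefficients summing to $s_k$. Its coordinates have modulus at most $2s_k$. Hence $D_k/p_k$ is an affine combination of such values. We take $\tau_0\le\min(\eta/16,r/2)$.

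**Step 1: a formula for the increment.** If $x\notin\mathcal G_k$, then $D_k(x)=p_k\Phi(x)\ge0$. So let $x\in\mathcal G_k$. Fix a coordinate and omit it from the notation. By (ii), we may assume $\Phi(x)\ge\kappa$.

Shuffle the sample uniformly and cut it into four quarters, with empirical laws $x+h_1,\dots,x+h_4$. For $a<b$, let $\mathbf y_{ab}$ interleave quarters $a$ and $b$. Let $\Phi_{1/2}$ be the average of $\Phi$ over these six halves, and $\Phi_{1/4}$ its average over the four quarters. By exchangeability, $D_k(x)=\mathbb EZ$, where
$$Z=s_k\big(2\Phi(x)-\Phi_{1/2}\big)-\frac16\sum_{a<b}L_{k-1}(\mathbf y_{ab}),\qquad|Z|\le4.$$

**Step 2: balanced shuffles.** Call the shuffle *balanced* if $\|h_a\|_x\le\tau_k$ for all $a$. Then every half and quarter lies in $\mathcal D_{\mathcal A}((1-4\tau_k)p_\wedge)\subset\mathcal D_{\mathcal A}(p')$. For $k\ge1$ the halves also lie in $\mathcal G_{k-1}$, because $4\tau_k\le3\tau_{k-1}$. Therefore
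$$Z=p_k\big(2\Phi(x)-\Phi_{1/2}\big)+s_{k-1}\big(2\Phi(x)-3\Phi_{1/2}+\Phi_{1/4}\big).\tag{10}$$
Expand $\Phi(x+h)$ in homogeneous polynomials. By (i) and Cauchy's estimate, the term of degree $j$ has modulus at most $M\Phi(x)(\|h\|_x/r)^j$.

Since $\sum_ah_a=0$, the linear terms average to zero. Moreover, every quadratic form $q$ satisfies
$$\frac36\sum_{a<b}q\Big(\frac{h_a+h_b}2\Big)=\frac14\sum_aq(h_a).$$
So all terms of degree at most two cancel in the last bracket of (10). It follows that
$$Z\ge\Phi(x)\big[p_k-2Mp_k(\tau_k/r)^2-8M(\tau_k/r)^3\big].$$
As $\tau_k^3=\frac85\tau_0^3p_k$, a sufficiently small constant $\tau_0$ gives $Z\ge\kappa p_k/2$.

**Step 3: unbalanced shuffles.** Fix a set of $j$ sample points. The number of them in a given quarter deviates from $j/4$ by more than $\tau_kj/4$ with probability at most $2e^{-j\tau_k^2/12}$. This is the Chernoff bound, which also holds without replacement (Hoeffding, 1963).

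Each $B\in\mathcal A$ with $x(B)>0$ contains $j\ge n_kp_\wedge/2$ sample points. There are at most $2/p_\wedge$ such singletons. The tails cut out at most two sets of sample points for each $j$, so their bounds form a geometric series. The probabilities of all the deviation events therefore sum to some
$$b_k\le A_k\exp(-n_kp_\wedge\tau_k^2/24),\qquad A_k=\begin{cases}16/p_\wedge&\text{for singletons},\\384/\tau_k^2&\text{for tails}.\end{cases}$$
Now $n_k\tau_k^2=n_0\tau_0^2(9/8)^{k/3}\ge n_0\tau_0^2(1+k/25)$. So an $n_0$ of the order stated in the proposition makes $b_k\le\kappa p_k/16$ for every $k$. Then
$$D_k(x)\ge(1-b_k)\kappa p_k/2-4b_k\ge0.\tag{11}$$
The expected sample size is $\sum_kp_kn_k=\frac52n_0$.

**Step 4: unbiasedness.** For i.i.d. samples, $\sum_{j\le k}\mathbb ED_j=\mathbb EL_k$. The laws $x,x^O,x^E$ are absolutely continuous with respect to $\mu$, and lie within $O_{\mathbb P}(n_k^{-1/2})=o_{\mathbb P}(\tau_k)$ of it. Hence they belong to $\mathcal G_k$ with probability tending to one, and (i) gives $L_k\to\Phi(\mu)$ in probability. By bounded convergence, $\mathbb E\widehat\Phi=\sum_k\mathbb ED_k=\Phi(\mu)$. ∎

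*Remark.* The device of Karp and Luby (1983) avoids averaging over all shuffles. Draw $Z'$ from a balanced shuffle. Independently, choose a deviation event with probability proportional to its own, and draw $Z''$ from a shuffle conditioned on it. Let $W$ be $b_k$ divided by the number of deviation events that occur in this second shuffle.

Then $(1-W)Z'+WZ''$ has mean $D_k(x)$ and coefficient sum $p_k$, and it is nonnegative as in (11). So it can replace $D_k(x)$. It needs only $O(k+1)$ evaluations of $\Phi$, each of which solves one scalar equation for a given $u$.

## C Proofs of the Technical Lemmas

### C.1 Proof of Lemma 2.1

Since $-\log(1-p')\ge\delta_c-2(p_\wedge-p')\ge(1-\eta/2)\delta_c$, we have
$$\delta\le(1-\eta/2)\log\frac1{1-p'}\le2p'.\tag{12}$$
As $\theta$ runs over $[0,\infty)$, the divergence of the tilt $q\propto e^{-\theta u}x$ from $x$ moves continuously from $0$ towards $-\log x(u=\min_{\operatorname{supp}x}u)$. This limit is at least $-\log(1-p')>\delta$. Choose $\theta>0$ with divergence $\delta$. For every feasible $q'$,
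$$D_{\rm KL}(q'\|q)=D_{\rm KL}(q'\|x)-\delta+\theta(q'[u]-q[u])\le\theta(q'[u]-q[u]).\tag{13}$$
So $q$ is the unique minimizer.

By monotonicity, it suffices to bound $w_x$ at the two extreme atoms. At the lowest atom, $f(w_x)\le\delta/p'\le2<f(4)$. Let the highest atom have mass $a\ge p'$ and ratio $w\le1$, and put $l=-\log(1-a)\ge a$. Data processing gives
$$\delta\ge wa\log w+(1-wa)\log(1-wa)+(1-wa)l\ge l\,(1-2w+w\log w).$$
By (12), $w(2+\log(1/w))\ge\eta/2$. This bounds $w$ below in terms of $\eta$. ∎

### C.2 Proof of Lemma B.1

If $u$ is constant on the range, then $w_{x+h}=1$. Otherwise, rescale $u$ so that $x[u]=0$ and $x[u^2]=1$. On the range, $|u|\le(p')^{-1/2}$, so $\sqrt\delta|u|\le\sqrt2$ by (12).

Write $\lambda_0=\log w_x=\sqrt\delta(\alpha_0+\beta_0u)$. From $f(w_x)\ge c_0\lambda_0^2/2$ we get $\alpha_0^2+\beta_0^2\le2/c_0$. Jensen's inequality gives $x[\lambda_0]\le0$, so
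$$\delta=x[w_x\lambda_0]\le\operatorname{Cov}_x(e^{\lambda_0},\lambda_0)\le4\operatorname{Var}_x(\lambda_0)=4\delta\beta_0^2.$$
Hence $\beta_0\le-1/2$.

For $\vartheta=(\alpha,\beta)\in\mathbb C^2$, put $\lambda(z)=\sqrt\delta(\alpha+\beta z)$ and
$$g(z)=\left(\frac{e^{\lambda(z)}-1}{\sqrt\delta},\ \frac{\lambda(z)e^{\lambda(z)}-e^{\lambda(z)}+1}{\delta}-1\right),\qquad\Psi(\vartheta,h)=(x+h)[g(u)].$$
Then $\Psi(\vartheta_0,0)=0$, where $\vartheta_0=(\alpha_0,\beta_0)$.

Suppose $|\vartheta-\vartheta_0|\le1$. For $z$ between the extreme values of $u$ on the range, $\lambda(z)$ is bounded by $C$. So $|g(0)|\le C$ and $|g'(z)|\le C(1+|z|)$, which gives $|\Psi(\vartheta,0)|\le C$. Summation by parts gives
$$|h[g(u)]|=\left|\int g'(z)\,h(u>z)\,dz\right|\le C\|h\|_x\int(1+|z|)\min\{x(u>z),x(u\le z)\}\,dz\le C\|h\|_x,$$
since the last integral is at most $x[|u|+u^2/2]$.

The matrix $G=\partial_\vartheta\Psi(\vartheta_0,0)$ has entries bounded by $C$. Its determinant is $\beta_0\operatorname{Var}_{x^u}(u)$, of modulus at least $c_0/2$. So $\|G^{-1}\|\le C$. For $|\vartheta-\vartheta_0|\le1/2$, Cauchy's estimates give
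$$\|\partial_\vartheta\Psi(\vartheta,h)-G\|\le C(|\vartheta-\vartheta_0|+\|h\|_x).$$
Choose a small constant $r_1<1/2$, and then a smaller constant $c$. For $\|h\|_x<c$, the map $\vartheta\mapsto\vartheta-G^{-1}\Psi(\vartheta,h)$ is a $\frac12$-contraction of the ball $|\vartheta-\vartheta_0|\le r_1$ into itself. Its iterates from $\vartheta_0$ converge uniformly to a holomorphic root $\vartheta(h)$. For real $h$, this root is real and has $\beta<0$.

If $x+h$ is a $u$-regular law, then $\Psi=0$ says that $e^{\lambda(u)}(x+h)$ is a probability vector with divergence $\delta$ from $x+h$. By (13), $w_{x+h}=e^{\lambda(u)}$. Finally, $\beta_0\le-1/2$ and $|\lambda_0|\le|w_x-1|/c_0$ give
$$|w_{x+h}(y)-w_x(y)|\le C\sqrt\delta\,(1+|u(y)|)\le C\big(\sqrt\delta+|w_x(y)-1|\big).\qquad∎$$
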